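# Complexity of an Expressive Description Logic with Rational Grading on Transitive Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Part restrictions say that more than a given rational part of an object's neighbours have some property. Yanchev added them, on simple roles only, to the description logic $\mathcal{ALCQIH}_{R^+}$, and stated that the result is decidable over interpretations in which all neighbourhoods are finite. We work with these interpretations. We prove that reasoning with terminologies in that logic is ExpTime-complete, with numbers written in binary. The bound persists with linear counting constraints on simple roles and, under a syntactic condition, with part restrictions on transitive roles, their inverses and their super-roles. For hierarchies between role names we obtain a dichotomy. The logic with part restrictions on all roles and counting on simple roles is ExpTime-complete if no simple role has a transitive super-role, and undecidable otherwise. Without counting it is ExpTime-complete for every such hierarchy.

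## 1 Introduction

Description Logics (DLs) describe composite objects by means of transitive roles, inverse roles and role hierarchies. The DL $\mathcal{ALCQIH}_{R^+}$, also called $\mathcal{SHIQ}$, combines these with number restrictions. It counts only along *simple* roles, those with no transitive sub-role. Counting along other roles leads to undecidability [13], even with a single transitive role and its inverse [14].

*Part restrictions* speak of proportions. The concept $MrR.C$ holds when more than the part $r$ of the $R$-neighbours satisfy $C$. Yanchev [22] adds them to $\mathcal{ALCQIH}_{R^+}$, again on simple roles only, and requires every object to have finitely many neighbours on every role. The main theorem of [22] states that a tableaux algorithm decides the resulting DL $\mathcal{ALCQPIH}_{R^+}$. No complexity bound is given. A concept such as $M\frac23\,\mathsf{has\_part}.\mathsf{Recyclable}$, with $\mathsf{has\_part}$ transitive, lies outside the language.

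Proportions on simple roles are a special case of *Presburger constraints* [8, 1]. With inverse roles these are decidable [4]. They are ExpTime-complete over arbitrary models [3, 15] and over finite models [6], and finite satisfiability stays decidable with global constraints added [5]. These logics have no transitive relations. The usual elimination of transitivity preserves neither the proportions in a transitive neighbourhood nor its finiteness. Comparisons of successor counts over particular classes of frames are studied in modal logic [10, 23]. A different finiteness condition, on one distinguished concept, is studied in [11].

The finiteness of transitive neighbourhoods matters already in $\mathcal{ALCQPIH}_{R^+}$. Let $S\sqsubseteq T$ with $T$ transitive, and take the standard infinity axiom
$$\neg A\sqcap\exists S.A\sqcap\forall T.(\exists S.A\sqcap{\leqslant}1S^-.\top).$$
Any instance of it has infinitely many $T$-neighbours, so it is unsatisfiable in the semantics of [22]. The algorithm of [22] accepts it, since it builds a clash-free chain that ends in a blocked node. Decidability in the stated semantics therefore needs another argument.

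We prove the following, always with finite neighbourhoods and with respect to terminologies.

1. Reasoning is ExpTime-complete for *admissible* inputs (Definition 2, Theorem 1). These include all of $\mathcal{ALCQPIH}_{R^+}$, also with linear counting constraints on simple roles. They also include inputs with part restrictions on all roles, when there is no counting and the hierarchy relates role names only.
2. Fix a hierarchy between role names, and allow counting on simple roles and part restrictions on all roles. Reasoning is ExpTime-complete if no simple role has a transitive super-role, and undecidable otherwise (Theorem 2).

In particular, proportions on a transitive role and its inverse are decidable. We know of no earlier decision procedure for them.

## 2 Syntax and Semantics of $\mathcal{P}^*$

We call the extended logic $\mathcal P^*$. A *role* is a role name $R$ or its inverse $R^-$, and $(R^-)^-=R$. Some role names, together with their inverses, are *transitive*. A *role hierarchy* $\mathcal R$ is a finite set of inclusions between roles. It is *plain* if these inclusions contain role names only.

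We write $\sqsubseteq^*$ for the reflexive and transitive closure of the inclusions and their inverses. Roles that include each other are treated as one role, which is transitive if any of them is. Thus $\sqsubseteq^*$ is a partial order, and $R=R^-$ is possible when $\mathcal R$ is not plain. The words *sub-role* and *super-role* refer to $\sqsubseteq^*$. A role is *simple* if it has no transitive sub-role.

**Definition 1.** Concepts are built from $\top$ and concept names by $\neg$, $\sqcap$ and three kinds of *restrictions*:

- $\exists R.C$, for any role $R$;
- *part restrictions* $MrR.C$, for any role $R$ and rational $r\in(0,1)$;
- *counting restrictions* $\sum_{i=1}^k a_i\,\sharp R_i.C_i\ge b$, for $k\ge1$, simple roles $R_i$ and integers $a_i,b$.

Numbers are written in binary. The constructors $\bot,\sqcup,\forall,{\geqslant}n,{\leqslant}n$ are the usual abbreviations, and $WrR.C$ stands for $\neg MrR.\neg C$.

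An interpretation $\mathcal I$ treats Boolean constructors, inverses and transitive roles as usual. As in [22], **the set $R^{\mathcal I}(x)$ of $R$-neighbours of $x$ must be finite for every role $R$ and object $x$**. The domain may be infinite. Put $R^{\mathcal I}(x,C)=R^{\mathcal I}(x)\cap C^{\mathcal I}$. The three restrictions hold at $x$ when, respectively,
$$\sharp R^{\mathcal I}(x,C)>0,\qquad \sharp R^{\mathcal I}(x,C)>r\cdot\sharp R^{\mathcal I}(x),\qquad \sum_i a_i\,\sharp R_i^{\mathcal I}(x,C_i)\ge b. \tag{1}$$

A *terminology* $\mathcal T$ is a finite set of concept inclusions. An *input* is a triple $(D,\mathcal T,\mathcal R)$, and a *model* is an interpretation satisfying $\mathcal T$ and $\mathcal R$. The concept $D$ is *satisfiable* if it has an instance in some model. A subsumption $C\sqsubseteq C'$ is tested through the unsatisfiability of $D=C\sqcap\neg C'$. Let $\mathbf R$ consist of the roles of the input and their inverses.

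**Definition 2.** An input is *admissible* if $\mathbf R$ can be split into three possibly empty sets $\mathbf K$ (*counted*), $\mathbf O$ (*oriented*) and $\mathbf F$ (*free*), each closed under inverses, so that:

- **(A1)** $\mathbf K$ and $\mathbf O$ are closed under sub-roles, and $\mathbf F$ contains no transitive role.
- **(A2)** Counting restrictions use only roles of $\mathbf K$. Every role of $\mathbf K$ that carries a part restriction is simple.
- **(A3)** $\mathbf O$ is the disjoint union of a set of *forward* roles, closed under sub-roles, and the set of their inverses, the *backward* roles.

The following inputs are admissible.

- **(a)** All inputs with part restrictions on simple roles only, hence all inputs of [22]. Take $\mathbf K=\mathbf R$.
- **(b)** All inputs with a plain hierarchy and no counting restrictions. Take $\mathbf O=\mathbf R$, with the role names as forward roles.
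- **(c)** All inputs with a plain hierarchy in which no simple role has a transitive super-role. Put the simple roles in $\mathbf K$, the roles with a transitive super-role in $\mathbf O$, and the rest in $\mathbf F$. The role names in $\mathbf O$ are forward.

## 3 A Tableau for $\mathcal P^*$

In Sections 3–6 we fix an admissible input of size $n$, together with a split. "Exponential" means $2^{\mathrm{poly}(n)}$. All proofs are in the appendix.

Let $cl$ consist of $\top$ and all sub-concepts of the input, and let $d=\sharp cl$. A *type* is a set $\tau\subseteq cl$ that contains $\top$, respects $\neg$ and $\sqcap$, and contains $C'$ whenever $C\in\tau$ and $C\sqsubseteq C'$ is in $\mathcal T$.

Part restrictions can jointly exclude some types from a neighbourhood, and this exclusion has to be passed along transitive roles. There are doubly exponentially many sets of types, so we record only the linear span of the types in a neighbourhood.

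**Definition 3.** A *profile* $p$ consists of a type $\tau_p$ and, for each $R\in\mathbf R$, a subspace $V_p^R\subseteq\mathbb Q^{cl}$ spanned by 0/1-vectors, such that:

- **(P1)** $V_p^R\subseteq V_p^S$ whenever $R\sqsubseteq^*S$.
- **(P2)** If $\exists R.C\in cl\setminus\tau_p$, then $u_C=0$ for all $u\in V_p^R$.

Let $v(p)$ be the characteristic vector of $\tau_p$. We write $p\to_Rq$ if, for every super-role $S$ of $R$,
$$v(q)\in V_p^S,\qquad v(p)\in V_q^{S^-},$$
and, when $S$ is transitive, also $V_q^S\subseteq V_p^S$ and $V_p^{S^-}\subseteq V_q^{S^-}$.

Each space is spanned by at most $d$ 0/1-vectors. Hence there are only exponentially many profiles.

**Lemma 1.** *We have $p\to_Rq$ iff $q\to_{R^-}p$. If $R\sqsubseteq^*S$, then $p\to_Rq$ implies $p\to_Sq$. For transitive $T$, the relation $\to_T$ is transitive.*

**Definition 4.** Let $\mathbf B\subseteq\mathbf R$ be closed under inverses and sub-roles, and let $\Pi$ be a set of profiles. A *$\mathbf B$-frame over $\Pi$* is a set $X$ with a labelling $x\mapsto p(x)\in\Pi$ and relations $R^X$ for $R\in\mathbf B$, such that:

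- the relations respect inverses, the hierarchy and transitivity;
- every $R^X(x)$ is finite;
- $(x,y)\in R^X$ implies $p(x)\to_Rp(y)$.

Put $R^X(x,C)=\{y\in R^X(x):C\in\tau_{p(y)}\}$. The frame is a *$\mathbf B$-tableau* if, for every $x$, each restriction in $cl$ with roles in $\mathbf B$ belongs to $\tau_{p(x)}$ exactly when its inequality (1) holds at $x$. Here the roles of a restriction are those at its outermost level.

We write $v(x)$ for $v(p(x))$. We often give a frame by edges labelled with roles, each accompanied by the reverse edge with the inverse label. Let $E_R$ be the set of edges labelled with sub-roles of $R$. The *closure* of the edges is
$$R^X=E_R\cup\bigcup\{E_T^+ : T\sqsubseteq^*R,\ T\text{ transitive}\},$$
where $^+$ denotes transitive closure. It respects inverses, the hierarchy and transitivity, and $R^X=E_R$ for simple $R$. By Lemma 1, it satisfies the last frame condition if the edges do.

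For $R\notin\mathbf K$, let $Z_R(p)$ be the set of $u\in\mathbb Q^{cl}$ such that, for all restrictions on $R$ in $cl$,
$$u_C>0\iff\exists R.C\in\tau_p,\qquad u_C>r\,u_\top\iff MrR.C\in\tau_p.$$
This set is closed under multiplication by positive rationals. An element $x$ is *$R$-correct* if $\sum_{y\in R^X(x)}v(y)\in Z_R(p(x))$. This is precisely the tableau condition for $R$ at $x$.

**Definition 5.** For $R\notin\mathbf K$, an *$R$-base* for $p$ is a set $Q$ of profiles such that $p\to_Rq$ for all $q\in Q$, the vectors $v(q)$ span $V_p^R$, and $\sum_{q\in Q}\lambda_qv(q)\in Z_R(p)$ for some positive rationals $\lambda_q$.

A base lets us restore the required proportions after unwanted neighbours have appeared.

**Lemma 2.** *(a) Every $R$-base for $p$ contains one with at most $2d$ members.*

*(b) Let $(q_i)_{i\in I}$ be a finite family with $p\to_Rq_i$ for all $i$, whose members include an $R$-base for $p$. Then $\sum_im_iv(q_i)\in Z_R(p)$ for some positive integers $m_i$.*

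Call $\Pi$ *good* if every $p\in\Pi$ occurs in a $\mathbf K$-tableau over $\Pi$, occurs in an $\mathbf O$-tableau over $\Pi$, and has an $R$-base contained in $\Pi$ for each $R\in\mathbf F$.

An object $x$ of a model $\mathcal I$ has a natural profile. Its type is the set of concepts in $cl$ true at $x$, and its space for $R$ is spanned by the characteristic vectors of the types of its $R$-neighbours. Let $\Pi_{\mathcal I}$ be the set of these profiles.

**Lemma 3.** *For every model $\mathcal I$, the set $\Pi_{\mathcal I}$ is good. Conversely, if a good set has a member $p$ with $D\in\tau_p$, then $D$ is satisfiable.*

The proof overlays the two tableaux, as is done for fusions of logics [2], and then repairs the free roles.

## 4 Constructing a Tableau for the Counted Roles

Fix $\Pi$. We describe neighbourhoods by vectors and balance them by linear constraints, following the work on finite models in [16, 20, 6]. That work uses one system of equations for the whole model. We use a separate system of inequalities for each transitive role, and the systems need not have a common solution.

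A *colour* is a triple $e=(p,L,q)$. Here $p,q\in\Pi$, the nonempty set $L\subseteq\mathbf K$ is closed under super-roles within $\mathbf K$, and $p\to_Rq$ for all $R\in L$. Its *reverse* is the colour $\bar e=(q,\{R^-:R\in L\},p)$. It is an *$R$-colour* if $R\in L$.

Let $s$ be a vector of natural numbers indexed by the colours that start with $p$. We put $s(e)=0$ for other colours, and say that $s$ *uses* $e$ if $s(e)>0$. Read the number of $R$-neighbours in $C$ as
$$\sum\{s(p,L,q):R\in L,\ C\in\tau_q\}.$$
We call $s$ a *star at $p$* if, among the restrictions in $cl$ with roles in $\mathbf K$, it satisfies exactly those in $\tau_p$.

After clearing denominators, this condition is an integer system $A_ps\ge b_p$ with at most $d$ rows. A *ray at $p$* is a solution of $A_ps\ge0$ in natural numbers. Stars and rays are tagged with their kind and their profile.

**Lemma 4.** *In exponential time one can list stars and rays, called* atoms*, such that every star at $p$ is a rational convex combination of listed stars at $p$ plus a nonnegative rational combination of listed rays at $p$.*

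**Definition 6.** A set $\Sigma$ of atoms is *balanced* if:

- **(B1)** If $\Sigma$ contains a ray at $p$, it contains a star at $p$.
- **(B2)** If a member of $\Sigma$ uses $e$, some member uses $\bar e$.
- **(B3)** For each transitive $T\in\mathbf K$ there are positive rationals $w_T(s)$, $s\in\Sigma$, with
$$\sum_{s\in\Sigma}w_T(s)\,s(e)\le\sum_{s\in\Sigma}w_T(s)\,s(\bar e)\quad\text{for all $T$-colours }e. \tag{2}$$

**Lemma 5.** *A profile $p$ occurs in a $\mathbf K$-tableau over $\Pi$ iff some balanced set contains a star at $p$. This can be decided in exponential time.*

## 5 Game Technique for the Oriented Roles

### 5.1 Clusters and games

Let $T\in\mathbf O$ be transitive. Two elements lie in the same *$T$-cluster* if they are equal or $T$-related in both directions. They then have the same $T$-neighbours and the same $T^-$-neighbours.

Two profiles *$T$-agree* if their types contain the same restrictions on $T$ and on $T^-$. An $\mathbf O$-frame is *coherent* if, for each transitive $T\in\mathbf O$, the profiles within each $T$-cluster $T$-agree.

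With finite neighbourhoods, every infinite $T$-path eventually stays in one cluster. The following game expresses the effect of this on profiles.

**Definition 7.** The *forward game over $\Pi$* is played by Builder and Challenger. At $p\in\Pi$, Builder chooses for each forward role $R$ an $R$-base $Q_R\subseteq\Pi$ for $p$, with at most $2d$ members. Challenger chooses a forward role $R$ and some $q\in Q_R$. This is the *step* $(p,R,q)$, and play continues at $q$. A player who cannot move loses.

Builder wins an infinite play if the following holds for every transitive forward role $T$: if all but finitely many steps use sub-roles of $T$, then all but finitely many steps join $T$-agreeing profiles.

The *backward game* is the same with backward roles. The set $\Pi$ is *stable* if Builder wins both games from every $p\in\Pi$.

**Lemma 6.** *For every model $\mathcal I$, the set $\Pi_{\mathcal I}$ is stable. For any $\Pi$, the winners of both games can be computed in exponential time.*

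### 5.2 From strategies to tableaux

A strategy says which profiles should be neighbours, and Lemma 2 says how many copies of each are needed. These numbers can be made to grow along the hierarchy and from cluster to cluster. We can then take the neighbourhoods to be nested initial segments of a common list of copies.

**Lemma 7.** *Let $\Pi$ be stable, and let $X$ be a finite coherent $\mathbf O$-frame over $\Pi$. Let $Y\subseteq X$ be closed under forward neighbours, with all its elements $R$-correct for all forward $R$. Then there is a finite coherent $\mathbf O$-frame $X'\supseteq X$ over $\Pi$ such that:*

1. *every element of $X'$ is $R$-correct for all forward $R$;*
2. *elements of $X$ keep their backward neighbourhoods, and elements of $Y$ keep their forward neighbourhoods.*

*The same holds with forward and backward exchanged.*

Applying this in the two directions alternately gives a tableau.

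**Lemma 8.** *Every member of a stable set $\Pi$ occurs in an $\mathbf O$-tableau over $\Pi$.*

## 6 Correctness and Complexity of the Algorithm

The algorithm eliminates profiles in the manner of Pratt [19]. It finds a split as in Definition 2 by exhaustive search, and starts with the set $\Pi$ of all profiles. As long as possible, it deletes some $p\in\Pi$ for which one of the following holds:

1. $p$ occurs in no $\mathbf K$-tableau over $\Pi$;
2. Builder does not win both games over $\Pi$ from $p$;
3. for some $R\in\mathbf F$, no subset of $\Pi$ with at most $2d$ members is an $R$-base for $p$.

It accepts iff $D\in\tau_p$ for some remaining $p$.

**Theorem 1.** *Over interpretations with finite neighbourhoods, satisfiability and subsumption with respect to role hierarchies and terminologies are ExpTime-complete for admissible $\mathcal P^*$-inputs, with numbers in binary. In particular, this holds for $\mathcal{ALCQPIH}_{R^+}$ and for each of the classes (a)–(c) of Section 2.*

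## 7 The Limit of Decidability

Admissibility cannot simply be dropped. Let $S\sqsubseteq^*T$, with $S$ simple and $T$ transitive. Take a concept name $H$, and call its instances *heads* and all other objects *tails*. Consider the axioms
$$\top\sqsubseteq{\leqslant}1S.\top\sqcap{\leqslant}1S^-.\top,\qquad H\sqsubseteq\exists S.\neg H,\qquad\neg H\sqsubseteq\exists S^-.H. \tag{3}$$
For a concept $B$, put
$$\Phi(B)=W\tfrac12T.\big((H\sqcap\neg B)\sqcup\exists S.B\big),\qquad \Psi(B)=W\tfrac12T^-.\big((\neg H\sqcap\neg B)\sqcup\exists S^-.B\big).$$
Comparing two sets by exchanging one for the other inside a half is a device from [4]. Here it detects where an $S$-chain enters or leaves a transitive neighbourhood.

**Lemma 9.** *Let $\mathcal I$ satisfy (3) and the hierarchy.*

*(a) If $B^{\mathcal I}$ consists of heads, then $x$ satisfies $\Phi(B)$ iff every element of $T^{\mathcal I}(x)$ that is a tail or lies in $B^{\mathcal I}$ has an $S$-predecessor in $T^{\mathcal I}(x)$.*

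*(b) If $B^{\mathcal I}$ consists of tails, then $x$ satisfies $\Psi(B)$ iff every element of $(T^-)^{\mathcal I}(x)$ that is a head or lies in $B^{\mathcal I}$ has an $S$-successor in $(T^-)^{\mathcal I}(x)$.*

With both tests we can align two $S$-chains position by position, and so encode tilings.

**Theorem 2.** *Fix a plain hierarchy $\mathcal R$. Consider satisfiability of arbitrary $\mathcal P^*$-concepts with respect to $\mathcal R$ and terminologies, over interpretations with finite neighbourhoods. If no simple role has a transitive super-role, the problem is ExpTime-complete. Otherwise it is undecidable. Undecidability needs only the functionality of one simple role and its inverse, and $W\frac12$ on one transitive role and its inverse.*

## 8 Conclusion

With finite neighbourhoods, $\mathcal{ALCQPIH}_{R^+}$ has the same complexity as $\mathcal{ALC}$ with terminologies. Part restrictions on non-simple roles add no cost for admissible inputs. Among plain hierarchies, Theorem 2 identifies those that allow part restrictions on all roles alongside counting on simple roles. We do not classify hierarchies that mix role names with inverses. For them, decidability of unrestricted part restrictions without counting is left open.

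## Appendix

We use the following published results.

- **Small solutions [18].** Let $A$ be an integer matrix with at most $d$ rows, each of $\ell_1$-norm at most $h$. Every solution of $Ax=0$ in natural numbers is a sum of such solutions of $\ell_1$-norm at most $(1+h)^d$.
- **Streett games [17, 7].** A Streett condition with $k\ge1$ pairs is a conjunction of $k$ conditions "if $P_i$ is visited infinitely often, so is $P_i'$". Games with $N$ positions and such a condition are solvable in time $(Nk)^{O(k)}$. The winner has a finite-memory winning strategy.
- **Periodic tilings [12].** It is undecidable whether a finite set of tiles, with given horizontal and vertical compatibility relations, tiles some finite torus.
- **Hardness [21].** Satisfiability of $\mathcal{ALC}$-concepts with respect to terminologies is ExpTime-hard, and satisfiable inputs have finite models.

### Proof of Lemma 1

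The first two claims are immediate from Definition 3. Let $p\to_Tq\to_Tq'$ with $T$ transitive, and let $T\sqsubseteq^*S$. By (P1),
$$v(q')\in V_q^T\subseteq V_p^T\subseteq V_p^S,\qquad v(p)\in V_q^{T^-}\subseteq V_{q'}^{T^-}\subseteq V_{q'}^{S^-}.$$
For transitive $S$, the required inclusions of spaces compose. Hence $p\to_Tq'$. ∎

### Proof of Lemma 2

(a) Choose $Q_0\subseteq Q$ with at most $d$ members whose vectors span $V_p^R$. By Carathéodory's theorem for cones, $\sum_{q\in Q\setminus Q_0}\lambda_qv(q)$ is a positive rational combination of the vectors of at most $d$ members of $Q\setminus Q_0$. These members together with $Q_0$ form a base.

(b) Let $I_0\subseteq I$ index a base, with coefficients $\lambda_i$. All the $v(q_i)$ lie in $V_p^R$, so
$$\sum_{i\notin I_0}v(q_i)=\sum_{i\in I_0}c_iv(q_i)$$
for some rationals $c_i$. Give the weight $\varepsilon$ to each $i\notin I_0$, and the weight $\lambda_i-\varepsilon c_i$ to each $i\in I_0$. For a small rational $\varepsilon>0$ all weights are positive. The weighted sum equals $\sum_{i\in I_0}\lambda_iv(q_i)$, which lies in $Z_R(p)$. Now clear denominators. ∎

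### Proof of Lemma 3

Label the objects of a model $\mathcal I$ with their natural profiles. Conditions (P1) and (P2) clearly hold. Let $(x,y)\in R^{\mathcal I}$ and $R\sqsubseteq^*S$. Then $y\in S^{\mathcal I}(x)$, and $S^{\mathcal I}(y)\subseteq S^{\mathcal I}(x)$ if $S$ is transitive. The same holds for $(y,x)$ and $S^-$. Hence $p(x)\to_Rp(y)$.

Restricting the model to the roles of $\mathbf K$ or of $\mathbf O$ therefore gives a tableau. For $R\notin\mathbf K$, the profiles of the $R$-neighbours of $x$ form an $R$-base for $p(x)$, with their numbers of occurrences as coefficients. So $\Pi_{\mathcal I}$ is good.

Conversely, let $\Pi$ be good.

*Overlaying the tableaux.* A connected component of a tableau is a countable tableau. Taking disjoint copies, we get a $\mathbf K$-tableau and an $\mathbf O$-tableau over $\Pi$, in each of which every member of $\Pi$ occurs exactly $\aleph_0$ times. Identify their domains by a bijection that preserves profiles, and enumerate the result as $X=\{x_1,x_2,\dots\}$.

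By (A1), no inclusion connects $\mathbf K$ with $\mathbf O$, and all super-roles of free roles are free. For $R\in\mathbf F$, let $R^X$ be the union of the relations of its sub-roles in $\mathbf K\cup\mathbf O$. This gives an $\mathbf R$-frame.

*Repairing the free roles.* Treat the sets $\{S,S^-\}\subseteq\mathbf F$ in nondecreasing order of the number of sub-roles of $S$. For each set, run through $i=1,2,\dots$, and at stage $i$ do the following for each $R\in\{S,S^-\}$.

Apply Lemma 2(b) to the profiles of the present $R$-neighbours of $x_i$, listed with repetitions, together with an $R$-base contained in $\Pi$. It tells us how many further neighbours of each profile make $x_i$ $R$-correct. Choose them among the $x_j$ with $j>i$ that are not yet $R$-neighbours of $x_i$. Add each new pair $(x_i,x_j)$ to all super-roles of $R$, and the reverse pair to their inverses. By Lemma 1 the new pairs satisfy the condition on profiles.

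Only $S$, $S^-$ and roles treated later are changed, and none of these is transitive. If $S\ne S^-$, they are incomparable, since they have equally many sub-roles. So the two operations at stage $i$ do not disturb each other at $x_i$.

Later stages for this set add no pair containing $x_i$. Thus $x_i$ stays correct for $S$ and $S^-$, and all its neighbourhoods stay finite.

After the last set we have an $\mathbf R$-tableau. Put $A^{\mathcal I}=\{x:A\in\tau_{p(x)}\}$ and $R^{\mathcal I}=R^X$. Induction on $C\in cl$ gives $x\in C^{\mathcal I}$ iff $C\in\tau_{p(x)}$. So $\mathcal I$ is a model, and $D$ has an instance in it. ∎

### Proof of Lemma 4

Let $c$ be the number of colours, and let $\kappa\ge1$ bound the absolute values of the entries of all $A_p$ and $b_p$. Both numbers are at most exponential. Put
$$\beta=(2+(c+1)\kappa)^d,\qquad \gamma=\log_2\big((c+1)(2c\kappa+1)^d\big).$$
The atoms are the stars and rays of $\ell_1$-norm at most $\beta$ that use at most $\gamma$ colours. Since $\beta$ is exponential and $\gamma$ is polynomial, they can be listed in exponential time.

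A star $s$ at $p$ gives a solution of $A_ps-t-zb_p=0$ in natural numbers, with slack vector $t$ and $z=1$. Decompose it into small solutions. Exactly one summand has $z=1$, and the others have $z=0$. Thus $s$ is a sum of one star and some rays, all of norm at most $\beta$.

Let $s_0$ be one of these summands. Consider the finite set $P$ of vectors $s'$ of natural numbers with $A_ps'=A_ps_0$ and $\|s'\|_1=\|s_0\|_1$. Its members are of the same kind as $s_0$, and $s_0$ is a rational convex combination of the vertices of the convex hull of $P$.

It remains to show that these vertices are atoms. We use the pigeonhole argument of [9]. If $s'\in P$ uses more than $\gamma$ colours, then two different sets of used colours have the same size and the same sum of columns of $A_p$. Let $\delta\ne0$ be the difference of their characteristic vectors. Then $s'+\delta$ and $s'-\delta$ lie in $P$, so $s'$ is not a vertex. ∎

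### Proof of Lemma 5

*From a tableau to a balanced set.* Let $X$ be a $\mathbf K$-tableau over $\Pi$. Give each related pair $(x,y)$, including pairs with $x=y$, the colour $(p(x),\{R:(x,y)\in R^X\},p(y))$. Counting by colour the pairs that start at $x$ gives a star $s_x$ at $p(x)$.

Fix a decomposition of each $s_x$ as in Lemma 4. Let $\Sigma$ consist of the atoms that have a positive coefficient in some decomposition. It contains a star at every profile occurring in $X$, and (B1) and (B2) hold.

Let $T\in\mathbf K$ be transitive. For each member of $\Sigma$, choose an element in whose decomposition it occurs. Let $U$ consist of the chosen elements and their $T$-neighbours. Then $U$ is finite and closed under $T$-neighbours.

For a $T$-colour $e$, reversal maps the pairs of colour $e$ that start in $U$ injectively to pairs of colour $\bar e$ that start in $U$. Hence
$$\sum_{x\in U}s_x(e)\le\sum_{x\in U}s_x(\bar e).$$
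Summing the coefficients of each atom over $U$ gives positive weights satisfying (2).

*From a balanced set to a tableau.* Let $\Sigma$ be balanced.

**Step 1: removing rays.** For each ray $\rho\in\Sigma$, choose a star $s_\rho\in\Sigma$ at the same profile. Replace $\rho$ by the star $s_\rho+\ell\rho$, regarded as a new member of the family. For each $T$, give it the weight $w_T(\rho)/\ell$, and subtract this amount from the weight of $s_\rho$.

For one sufficiently large integer $\ell$, all weights are positive for all $T$. The sums in (2) and the set of used colours are unchanged. So we may assume that $\Sigma$ is a finite family of stars satisfying (B2) and (B3), with integer weights.

**Step 2: building a multigraph.** A vertex carrying the star $s$ has $s(e)$ half-edges of colour $e$. An edge is a matched pair of half-edges with mutually reverse colours. Begin with one vertex for each star, and nothing matched. Repeat the following operations cyclically forever, the second one for each transitive $T\in\mathbf K$.

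- For every currently unmatched half-edge, of colour $e$, add a vertex whose star uses $\bar e$, and match the half-edge there. This is possible by (B2).
- Choose a large even $N$, and add vertices until each star $s$ occurs exactly $Nw_T(s)$ times. Then match all unmatched half-edges of $T$-colours, using only the vertices now present.

To see that the second operation is possible, let $e$ be a $T$-colour. If $e\ne\bar e$, equally many half-edges of colours $e$ and $\bar e$ are already matched. By (2), enough unmatched ones of colour $\bar e$ remain. If $\bar e$ is also a $T$-colour, the two numbers are equal and both colours are exhausted together. If $e=\bar e$, the number of unmatched half-edges of colour $e$ is even.

Each stage is finite, and in the limit every half-edge is matched. Matches are never changed. So the vertices present after an operation for $T$ remain closed under following half-edges of $T$-colours. Every vertex lies in such a finite set.

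**Step 3: removing parallel edges.** We pass to a cyclic covering graph. Let $\Delta$ bound the norms of the stars. For each set of endpoints, number the edges with these endpoints by distinct integers from $1,\dots,\Delta$. Give the two halves of an edge numbered $i$ the values $i$ and $-i$.

Let $X$ consist of the pairs $(a,t)$, where $a$ is a vertex and $t\in\mathbb Z_{2\Delta+1}$. Label $(a,t)$ with the profile of the star of $a$. A half-edge at $a$ of colour $e$ and value $j$, matched at $b$, gives the colour $e$ to $((a,t),(b,t+j))$ for every $t$.

Half-edges from $a$ to $b$ have distinct values modulo $2\Delta+1$. So no pair is coloured twice, reverse pairs get reverse colours, and the pairs starting at $(a,t)$ realize exactly the star of $a$.

**Step 4: closure.** Regard a pair of colour $(p,L,q)$ as an edge with all the labels in $L$, and take the closure. By Step 2, each $E_T^+(x)$ is finite. So we have a $\mathbf K$-frame.

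The closure does not change simple roles, so their restrictions satisfy the tableau condition. By (A2), every other restriction with its role in $\mathbf K$ has the form $\exists R.C$. If it lies in $\tau_{p(x)}$, the star supplies a witness. If it does not, then (P2) and $v(y)\in V_{p(x)}^R$ show that no $R$-neighbour $y$ has $C$ in its type. Thus $X$ is a tableau. It contains every profile at which $\Sigma$ has a star.

*The decision procedure.* Start with all atoms, and repeatedly delete any of the following:

- a ray with no remaining star at its profile;
- an atom using a colour whose reverse is used by no remaining atom;
- an atom $s$ such that, for some transitive $T\in\mathbf K$, system (2) over the remaining atoms has no nonnegative solution with $w_T(s)\ge1$.

No member of a balanced set is ever deleted. The final set is balanced, because for each $T$ the sum of the solutions for its members is positive everywhere. There are exponentially many tests, each at most a linear program of exponential size. ∎

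### Proof of Lemma 6

Builder keeps an object $x$ of $\mathcal I$ that has the current profile. For each forward $R$, she chooses a base of size at most $2d$ among the profiles of the $R$-neighbours of $x$, using Lemma 2(a). After Challenger's move she passes to a neighbour, on the chosen role, with the chosen profile.

Suppose that from some object $x$ onwards all steps use sub-roles of the transitive role $T$. The later objects lie in the finite set $T^{\mathcal I}(x)$. Eventually only objects that are visited infinitely often occur. These lie in one $T$-cluster, so their profiles $T$-agree. Hence Builder wins. The backward game is symmetric.

For the complexity, take as positions the profiles, Builder's choices at each profile, and the steps. There are exponentially many, since a choice lists at most $2d\cdot\sharp\mathbf R$ profiles. Whether a set is a base is decided by linear algebra and linear programming.

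The condition for $T$ is one Streett pair: if infinitely many steps join profiles that do not $T$-agree, then infinitely many steps use a role that is not a sub-role of $T$. Dead ends are handled by two sink positions and one more pair. With exponentially many positions and at most $\sharp\mathbf R+1$ pairs, the game is solved in exponential time. ∎

### Proof of Lemma 7

All roles named in this proof are forward. By (A3), so are their sub-roles. Backward roles are interpreted as the converse relations.

**Step 1: a finite pattern.** For each $q\in\Pi$, fix a finite-memory winning strategy from $q$. Form a graph whose nodes are the pairs of a profile and a memory state that can be reached at Builder's turns. Each possible step $(p,R,q')$ gives an edge labelled $R$. Let $g_q$ be the initial node, and let $G$ be the disjoint union of these graphs. The $R$-edges from any node lead to the profiles of an $R$-base.

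On the disjoint union $J=X\cup G$, take the following edges:

- the edges of $G$;
- the pairs of $R^X$, labelled $R$;
- an $R$-edge from $x$ to $g_q$ whenever $x\in X\setminus Y$, $q\in\Pi$ and $p(x)\to_Rq$.

Their closure is a finite $\mathbf O$-frame. No edge leads from $G$ to $X$, so the pairs of $R^J$ that end in $X$ are exactly those of $R^X$. No edge leaves $Y$. For $a\notin Y$, the profiles in $R^J(a)$ include an $R$-base. When $a\in X\setminus Y$, this holds because Builder has a move at $p(a)$.

The frame $J$ is coherent. Indeed, a $T$-cluster lies in $X$ or in $G$, and the first case is covered by assumption. Two distinct nodes of a cluster in $G$ lie on a closed walk labelled by sub-roles of $T$. Reaching this walk and repeating it forever is a play that follows a winning strategy. So all profiles on the walk $T$-agree.

**Step 2: multiplicities.** Call $m\in\mathbb N^G$ *suitable* for $(a,R)$ if its support is $R^J(a)\cap G$ and
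$$\sum_{y\in R^J(a)\cap X}v(y)+\sum_{g\in G}m(g)v(g)\in Z_R(p(a)).$$
For $a\in Y$, the zero vector is suitable.

For $a\notin Y$, there are suitable vectors whose entries on the support are all arbitrarily large. To get one, apply Lemma 2(b) to all members of $R^J(a)$, and multiply the result by a large integer. If some $y\in X$ is among these members, then $a\in X\setminus Y$, so $g_{p(y)}$ is also among them. Move all but one unit of the multiplicity of each such $y$ to $g_{p(y)}$. This does not change the sum.

We now choose suitable vectors $m_a^R$ such that, componentwise,
$$m_a^R\le m_a^S\ \text{ if }R\sqsubseteq^*S,\qquad m_b^T\le m_a^T\ \text{ if $T$ is transitive and }b\in T^J(a). \tag{4}$$
Treat each role after its proper sub-roles. For a transitive $T$, treat each $T$-cluster after all other clusters that it reaches. The members of a cluster have the same $T$-neighbours and $T$-agree. So they have the same suitable vectors, and we give them a common one.

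At each choice, the new vector $m_a^S$ must dominate finitely many earlier vectors. All their supports lie in $S^J(a)\cap G$. For $a\in Y$ this set is empty. For $a\notin Y$ a sufficiently large suitable vector will do.

**Step 3: copies.** Let $N\ge1$ bound all chosen entries, and put $X'=X\cup(G\times\{1,\dots,N\})$. Let $\pi:X'\to J$ be the identity on $X$ and the first projection elsewhere. Give $a$ the profile of $\pi(a)$, and define
$$R^{X'}=R^X\cup\{(a,(g,j)):a\in X',\ 1\le j\le m^R_{\pi(a)}(g)\}.$$

The map $\pi$ sends $R^{X'}$ into $R^J$. This gives the condition on profiles, and coherence. The first part of (4) gives the hierarchy.

For transitivity, let $(a,b),(b,c)\in T^{X'}$. If $c\in X$, then $b$ and $a$ lie in $X$, and $(a,c)\in T^X$. If $c=(g,j)$, then (4) gives
$$j\le m^T_{\pi(b)}(g)\le m^T_{\pi(a)}(g),$$
so $(a,c)\in T^{X'}$.

By suitability, every element is $R$-correct. No new pair ends in $X$ or starts in $Y$, which gives the second claim. The backward version is symmetric. ∎

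### Proof of Lemma 8

Let $X_0$ consist of one element with the given profile, and empty relations. Obtain $X_{i+1}$ from $X_i$ by Lemma 7, forward for even $i$ and backward for odd $i$. Use $Y=\emptyset$ for $i\le1$, and $Y=X_{i-1}$ for $i\ge2$.

This choice of $Y$ is allowed. The frame $X_{i-1}$ was made correct in the present direction, and the passage to $X_i$ did not change its neighbourhoods in that direction.

An element of $X_i$, $i\ge1$, is correct in the direction in which $X_i$ was built. Its neighbourhoods in that direction never change afterwards. So in the union of the $X_i$ all neighbourhoods are finite, and every element is correct for every role of $\mathbf O$. The other frame conditions pass to unions of chains. ∎

### Proof of Theorem 1

Let $\mathcal I$ be a model in which $D$ has an instance. As long as $\Pi_{\mathcal I}\subseteq\Pi$, Lemmas 3, 6 and 2(a) show that no member of $\Pi_{\mathcal I}$ can be deleted. Here we use that tableaux, winning strategies and bases over $\Pi_{\mathcal I}$ are also such over $\Pi$. So the algorithm accepts.

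Conversely, the final set $\Pi$ is stable, because the second deletion rule does not apply. By Lemma 8 and the other two rules, it is good. If the algorithm accepts, Lemma 3 shows that $D$ is satisfiable.

There are exponentially many splits and exponentially many profiles. The first two tests take exponential time by Lemmas 5 and 6. The third examines exponentially many small sets. So the algorithm runs in exponential time.

Each class in the theorem contains $\mathcal{ALC}$ with terminologies. By its finite model property, the hardness of $\mathcal{ALC}$ carries over to our semantics. The claim for subsumption follows because ExpTime is closed under complement. ∎

### Proof of Lemma 9

(a) The set $U=T^{\mathcal I}(x)$ is finite and closed under $S$-successors. Write $[C]$ for $\sharp(U\cap C^{\mathcal I})$.

By (3), $S$ maps the heads of $U$ injectively to tails of $U$. It also maps the instances of $\exists S.B$ in $U$, which are all tails, injectively to instances of $B$ in $U$. Therefore
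$$[(H\sqcap\neg B)\sqcup\exists S.B]=[H]-[B]+[\exists S.B]\le[H]\le\tfrac12\sharp U.$$
The concept $\Phi(B)$ says that the left side is at least $\frac12\sharp U$. This holds iff both injections are onto, which is the stated condition.

(b) Exchange heads with tails, $S$ with $S^-$, and $T$ with $T^-$. The axioms (3) are invariant under this exchange. ∎

### Proof of Theorem 2

If no simple role has a transitive super-role, all inputs belong to class (c), and Theorem 1 gives the upper bound. Hardness holds already for $\mathcal{ALC}$ over role names outside $\mathcal R$.

Otherwise there are role names $S\sqsubseteq^*T$ with $S$ simple and $T$ transitive. We reduce from the periodic tiling problem. Let $\Gamma$ be the set of tiles, with compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$.

**The terminology.** A *cell* is a head together with its $S$-successor. Cells carry *labels*
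$$c=(k,b,t,t_0,z)\in\mathbb Z_4\times\mathbb Z_2\times\Gamma\times\Gamma\times\{0,1\}.$$
The entries are the row number modulo 4, the parity of the column, the tile, the first tile of the row, and a flag for the last cell. We allow $z=1$ only if $(t,t_0)\in\mathit{Hor}$. A label is *even* or *odd* according to $k$.

An even label $c$ and an odd label $c'=(k',b',t',t_0',z')$ *match* if $b=b'$, $z=z'$, and

- $(t,t')\in\mathit{Ver}$ in case $k'=k+1$;
- $(t',t)\in\mathit{Ver}$ in case $k'=k-1$.

Take a concept name $A_c$ for each label, and use these abbreviations.

- $N_c$ is the union of the $A_{c'}$ with $c'=(k,b+1,t',t_0,z')$ and $(t,t')\in\mathit{Hor}$.
- $B_c$ is the union of the $A_{c'}$ such that one of $c,c'$ is even, the other is odd, and they do not match.
- $I_k$, for $k\in\mathbb Z_4$, is the intersection of $H\sqcap\forall S^-.\bot$ with the union of the $A_c$ of the form $c=(k,1,t,t,z)$.

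The terminology contains (3), says that the $A_c$ partition the domain, and has the axioms
$$\begin{array}{ll}
H\sqcap A_c\sqsubseteq\exists S.A_c & \text{for all }c,\\
\neg H\sqcap A_c\sqsubseteq\exists S.N_c & \text{if }z=0,\\
\neg H\sqcap A_c\sqsubseteq\forall S.\bot & \text{if }z=1,\\
I_k\sqsubseteq\exists S.\exists T.I_{k+1} & \text{for even }k,\\
I_k\sqsubseteq\exists T^-.\exists S^-.I_{k+1} & \text{for odd }k,\\
\neg H\sqcap A_c\sqsubseteq\Phi(H\sqcap B_c) & \text{for even }c,\\
H\sqcap A_c\sqsubseteq\Psi(\neg H\sqcap B_c) & \text{for odd }c.
\end{array}$$
We show that $I_0$ is satisfiable iff some torus can be tiled.

**From a tiling to a model.** Unroll the torus into rows $0,1,2,\dots$, each of width $a$. Represent each row by an $S$-chain of $a$ cells, numbered from 1 and labelled as intended.

For even $k$, join the tail of cell $i$ in row $k$ to the head of cell $i$ in each adjacent row. Let $T^{\mathcal I}$ be the transitive closure of these pairs together with $S^{\mathcal I}$. No pair leaves an odd row, so all $T$- and $T^-$-neighbourhoods are finite.

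Consider the tail of cell $i$ in an even row. Its $T$-neighbourhood consists of the cells after $i$ in its own row and the cells from $i$ onwards in the adjacent rows. The only members without an $S$-predecessor in this set are the head of the next cell in its own row, if there is one, and the heads of the cells numbered $i$ in the adjacent rows. None of them is in $B_c$, so Lemma 9(a) gives the axiom with $\Phi$.

Dually, consider the head of cell $i$ in an odd row. Its $T^-$-neighbourhood consists of the cells before $i$ in its own row and the cells up to $i$ in the adjacent rows. Lemma 9(b) gives the axiom with $\Psi$. The other axioms hold by construction.

Interpret the remaining role names by the least relations required by $\mathcal R$ and transitivity. Since $\mathcal R$ is plain, they are all contained in $T^{\mathcal I}$, so neighbourhoods remain finite and $T$ needs no new pairs. Since $S$ is simple, it needs no new pairs either.

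**From a model to a tiling.** Start with an instance $h_0$ of $I_0$. The axioms for the $I_k$ give successive witnesses $h_1,h_2,\dots$, with $h_k$ in $I_{k\bmod4}$.

The $S$-path from $h_k$ has no repetitions, because $S$ is injective and $h_k$ has no predecessor. It is finite, because after $h_k$ it lies in $T^{\mathcal I}(h_k)$. So it is a row of cells whose column parities alternate, and in which exactly the last cell has $z=1$. Its tiles respect $\mathit{Hor}$ cyclically.

Take two consecutive rows. Let the even one have $a$ cells and the odd one $a'$ cells. Write $i\triangleright j$ if the tail of cell $i$ in the even row is $T$-related to the head of cell $j$ in the odd row. By the choice of witnesses, $1\triangleright1$. Since $S\sqsubseteq^*T$, the relation is monotone: $i\triangleright j$ implies $i'\triangleright j'$ for all $i'\le i$ and $j'\ge j$.

Suppose that $i\triangleright j$ and the labels of these cells do not match. Apply Lemma 9(a) first to the head of cell $j$, and then to its predecessor, which is a tail. Apply Lemma 9(b) first to the tail of cell $i$, and then to its successor, which is a head. We obtain
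$$j>1,\qquad i\triangleright j-1,\qquad i<a,\qquad i+1\triangleright j. \tag{5}$$

We claim that, for each $i\le\min(a,a')$, the least $j$ with $i\triangleright j$ is $i$. This holds for $i=1$. Assume it for some $i<\min(a,a')$.

By monotonicity, $i\triangleright i+1$. These two cells have different column parities, so (5) gives $i+1\triangleright i+1$. Suppose that $i+1\triangleright j$ for some $j\le i$. Then $i+1\triangleright i$, and again the parities differ. So (5) gives $i>1$ and $i+1\triangleright i-1$. By monotonicity $i\triangleright i-1$, contrary to the assumption. This proves the claim.

By the claim and (5), the two cells numbered $i$ match for every $i\le\min(a,a')$. Their last-cell flags agree, so $a=a'$.

Thus all rows have the same width, and consecutive rows respect $\mathit{Ver}$. Some two rows carry the same sequence of tiles. The rows from the first of them up to, but not including, the second tile a torus. ∎
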